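# Blind Sets: Exact Error Exponents for Prediction from a Log-Gaussian Cox Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point process partial least squares ($P^3LS$) predicts a response through a linear functional of a latent Gaussian log-intensity. Its theory evaluates the predictor at the true log-intensity of a new subject, although only that subject's events are observed. We determine how reliably any method can reproduce this prediction from the events, when the model is known and the exposure $m$ grows. For Hölder means and covariances, the answer is governed by the least Gaussian capacity of a set of times on which the functional can be hidden. For finite-rank covariances, and for stationary covariances with a regular spectral tail, the smallest probability of exceeding a fixed error is $\exp\{-(\kappa/2+o(1))(\log m)^2\}$ with an explicit $\kappa\in(0,\infty]$. In the stationary case, $\kappa$ is the capacity of a window whose radius is computed from the spectrum. The radius is zero for Matérn covariances, is infinite for the squared exponential covariance, and can take every value in between. For three standard families with Lipschitz paths, we also find the exponent when the tolerated error shrinks polynomially in $m$.

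*Keywords:* Log-Gaussian Cox process; Functional linear model; Lower bound; Capacity; Quasi-analyticity.

## 1 Introduction

Partial least squares regresses a response on a few linear summaries of a covariate, chosen for their predictive value. Its theory for curves was developed by Delaigle and Hall (2012) and, more recently, by Babii et al. (2024). Yan and Yao (2026) give minimax rates for regression on discretely observed curves. Namdari, Krafty and Manatunga (2024) introduced $P^3LS$, in which the curve is the unobserved log-intensity of a log-Gaussian Cox process (Møller et al., 1998). The asymptotic results in these papers describe how well the coefficient function is learned as the training sample grows.

The application behind $P^3LS$ is renal imaging, where photon detection times are used to give a second opinion on kidney obstruction. For such a use it matters how often the prediction for one patient is badly wrong. The consistency theorem stated by Namdari et al. does not address this, because its predictor takes the new patient's true log-intensity as input. In practice the input is a finite set of photons, and additional training data cannot make up for the difference.

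In this article we give lower bounds on the probability of such an error that hold for every method and every training sample size. We also construct predictors that attain the bounds on the logarithmic scale when the model is known. Two effects determine the answer. At exposure $m$, a set of times goes dark when the log-intensity falls below $-\log m$ on it, and the logarithm of the probability of this is of order $-(\log m)^2$. Darkness does no harm, however, if the missing part of the curve can be extrapolated from the rest. The optimal exponent is the cost of darkening the cheapest set for which extrapolation fails. Our main result evaluates this cost for stationary covariances with a regular spectral tail, by finding the exact distance over which extrapolation works.

The closest earlier results concern the first effect alone. The squared logarithm appears in the Laplace transform of the lognormal law (Asmussen et al., 2016) and in the left tail of lognormal sums (Gulisashvili and Tankov, 2016). Adler et al. (2014) identified capacity as the exponent for a Gaussian process to be extreme throughout a set. Results of this kind describe the chance of seeing no events. For Matérn covariances on a long interval, we find that unavoidable errors are far more frequent than that. Our proofs use the duality between moduli of continuity and linear estimators (Donoho, 1994), Ingham's (1934) products of sinc functions, and the Poisson integral method of quasi-analyticity (Koosis, 1988). Related estimates for quasi-analytic functions go back to Hirschman (1950) and Bang (1953). To our knowledge, the optimal prediction exponents are new.

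Section 2 sets out the model, the predictor and the theorems. Section 3 gives examples, including the simulation model used for $P^3LS$, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Methodology

Let $X=\mu+\Xi$, where $\Xi$ is a centered Gaussian process on $\mathcal I$ with covariance $K$ and continuous paths. Given $X$, the observed point process $\Phi$ is Poisson with intensity $me^{X(t)}$. The exposure $m$ represents, for example, the tracer dose, and we put $L=\log m$. With $\langle b,x\rangle=\int_{\mathcal I}bx$, the response follows the model of Namdari et al.,

$$Y=Z+\epsilon,\qquad Z=a+\langle b,X\rangle,\qquad \mathrm E(\epsilon\mid X)=0 .$$

Thus $Z$ is the prediction that would be made if $X$ were observed. The following is assumed throughout.

**Assumption 1.** The set $\mathcal I$ is a finite union of nondegenerate compact intervals, $\mu$ and $K$ are Hölder continuous, $b\in L^2(\mathcal I)$, and $\mathrm{Var}(Z)>0$.

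We study the smallest error probability and its exponent,

$$p_m(\delta)=\inf_{\hat Z}\mathrm P\{|\hat Z(\Phi)-Z|>\delta\},\qquad \Gamma_m(\delta)=\frac{-2\log p_m(\delta)}{(\log m)^2}.$$

The predictor $\hat Z$ may be randomized and may depend on $(m,a,b,\mu,K)$. An independent training sample is a form of randomization, so lower bounds on $p_m$ apply to every trained predictor.

Let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_H$ and unit ball $H_1$. The ball is compact in $C(\mathcal I)$, and $\|h\|_\infty\le\sigma\|h\|_H$, where $\sigma^2=\max_tK(t,t)$. The *capacity* of a closed set $D\subset\mathcal I$ is

$$\mathrm{cap}(D)=\inf\{\|f\|_H^2: f\ge1\text{ on }D\}=\Big\{\min_\varrho\iint K\,d\varrho\,d\varrho\Big\}^{-1}, \tag{1}$$

where $\varrho$ ranges over probability measures on $D$, and $\mathrm{cap}(\emptyset)=0$. For the second equality, let $\varrho$ attain the minimum $e$. Any feasible $f$ satisfies $1\le\int f\,d\varrho\le\|f\|_H\sqrt e$. If $e>0$, the first-order condition for $\varrho$ shows that $f_D=e^{-1}\int K(\cdot,t)\,d\varrho(t)$ is feasible, and it attains this bound.

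To measure how much of $Z$ can be hidden in $D$, define

$$v(D,\varepsilon)=\max\{\langle b,h\rangle: h\in H_1,\ |h|\le\varepsilon\text{ on }\mathcal I\setminus D\}.$$

Call $D$ *blind* if $\limsup_{L\to\infty}L\,v(D,e^{-L})>0$, and *strongly blind* if $L\,v(D,e^{-L})\to\infty$. Put

$$\kappa=\inf_{D\text{ blind}}\mathrm{cap}(D),\qquad \kappa^*=\inf_{D\text{ strongly blind}}\mathrm{cap}(D),\qquad \kappa_0=\inf_{h\in H,\ \langle b,h\rangle\ne0}\mathrm{cap}(\mathrm{supp}\,h).$$

A blind set must meet the essential support of $b$, and $\mathrm{supp}\,h$ is strongly blind whenever $\langle b,h\rangle\ne0$. Hence

$$\Big\{\max_{t\in\mathrm{supp}\,b}K(t,t)\Big\}^{-1}\le\kappa\le\kappa^*\le\kappa_0\le\mathrm{cap}(\mathcal I). \tag{2}$$

### 2.1 Estimation Procedure

The predictor is designed for a tolerance of order $m^{-\beta}$, where $0\le\beta<1/2$, and a target exponent $0<\gamma<(1-2\beta)^2\kappa$. Fix $0<\eta<(1-2\beta)/4$ with $\gamma<(1-2\beta-4\eta)^2\kappa$.

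#### 2.1.1 Candidate Regions

Choose an $\eta$-net $f_1,\dots,f_J$ of $\sqrt\gamma H_1$ in the uniform norm. Let

$$D_j=\{t:f_j(t)\le-(1-2\beta-4\eta)\},$$

and let $A_j$ be the closure of $\mathcal I\setminus D_j$. By (1), $\mathrm{cap}(D_j)<\kappa$, so no $D_j$ is blind. These sets do not depend on $m$.

#### 2.1.2 Estimation of the Log-Intensity

Put $Q=m^{\beta+\eta}$ and partition $\mathcal I$ into bins with lengths between $1/Q$ and $2/Q$. Call a bin $B$ *lit* if its count $N_B$ is at least $Q$. On a lit bin, set $\hat X=\log\{N_B/(m|B|)\}$. Let $\hat\jmath$ be the first index $j$ for which every bin meeting $A_j$ is lit.

#### 2.1.3 Estimation of the Linear Functional

For signed measures $\nu_j$ on $A_j$, define

$$\hat Z=a+\langle b,\mu\rangle+\int(\hat X-\mu)\,d\nu_{\hat\jmath}, \tag{3}$$

with $\hat Z=\mathrm EZ$ if $\hat\jmath$ does not exist. The measures are nonrandom and are supplied by Proposition B.3. They balance the error of extrapolating from $A_j$ against the amplification of Poisson noise.

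### 2.2 Prediction

The first theorem holds for every model satisfying Assumption 1.

**Theorem 1.** *For every $\delta>0$,*

$$\kappa\le\liminf_{m\to\infty}\Gamma_m(\delta)\le\limsup_{m\to\infty}\Gamma_m(\delta)\le\kappa^* .$$

*Moreover, $\lim_{\delta\downarrow0}\liminf_{m\to\infty}\Gamma_m(\delta)=\kappa$.*

To evaluate these constants for stationary covariances, we require a regular spectral tail. The mean need not be constant.

**Assumption 2.** We have $\mathcal I=[0,T]$ and $K(s,t)=\int e^{i\xi(s-t)}S(\xi)\,d\xi$, with $S$ even, positive and continuous. As $\xi\to\infty$, $\log\{1/S(\xi)\}\sim\omega(\xi)$, where $\omega$ is an increasing, regularly varying bijection of $[0,\infty)$. Both $\lim_{\xi\to\infty}\omega(\xi)/\xi$ and

$$\tau=\tau(\omega)=\lim_{x\to\infty}\frac1\pi\int_{\log x}^{x}\frac{dy}{\omega^{-1}(y)} \tag{4}$$

exist in $[0,\infty]$.

Under this assumption, write $\mathcal C(\ell)$ for the capacity of an interval of length $\ell$, as given by the last expression in (1). For $0\le r\le\infty$, let

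$$\ell(r)=\min_{t\in\mathrm{supp}\,b}\big|[t-r,t+r]\cap\mathcal I\big| .$$

**Theorem 2.** *In each of the following cases, $\kappa=\kappa^*$ and $\Gamma_m(\delta)\to\kappa$ for every $\delta>0$.*

*(a) If $K$ has finite rank, then $\kappa=\kappa_0$.*

*(b) Under Assumption 2, $\kappa=\mathcal C\{\ell(\tau)\}$. In particular, $\kappa=1/\sigma^2$ if $\tau=0$, and $\kappa=\mathcal C(T)$ if $\tau=\infty$.*

Part (b) says that the best predictor can see exactly a distance $\tau$ into a dark region. The next result lets the tolerance shrink.

**Theorem 3.** *Suppose that $\mu$ is Lipschitz and that one of the following holds:*

*(i) $H$ is a finite-dimensional space of Lipschitz functions;*

*(ii) $\mathcal I=[0,T]$, $K$ is Matérn with smoothness greater than one, and $b$ is bounded;*

*(iii) $\mathcal I=[0,T]$ and $K$ is squared exponential.*

*Then $\Gamma_m(m^{-\beta})\to(1-2\beta)^2\kappa$ for every $0\le\beta<1/2$.*

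For finite $\kappa$, this relates the exposure, the tolerance $\delta=m^{-\beta}$ and the optimal failure probability $p=p_m(\delta)$ by

$$\log m\sim2\log(1/\delta)+\sqrt{2\log(1/p)/\kappa}.$$

Finally, we compare the optimum with a plug-in rule that ignores the Gaussian structure. Take bins with lengths between $m^{-\rho}$ and $2m^{-\rho}$, where $0<\rho<1$. Put $\tilde X=\log\{(N_B+1)/(m|B|)\}$ on each bin and $\tilde Z=a+\langle b,\tilde X\rangle$.

**Theorem 4.** *If Assumption 2 holds and $b$ is continuous, then for every $\delta>0$,*

$$\frac{-2\log\mathrm P(|\tilde Z-Z|>\delta)}{(\log m)^2}\to\frac{(1-\rho)^2}{\sigma^2}.$$

## 3 Examples

### 3.1 The B-Spline Simulation Model

Namdari et al. simulate log-intensities from twenty B-splines. The first coefficient is fixed and the others are independent Gaussian variables, so $H=\mathrm{span}(\phi_2,\dots,\phi_{20})$. B-splines are locally linearly independent (de Boor, 2001). Therefore the support of $\sum c_j\phi_j$ contains that of every $\phi_j$ with $c_j\ne0$. For continuous splines, Theorems 2(a) and 3 apply with

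$$\kappa=\min\{\mathrm{cap}(\mathrm{supp}\,\phi_j):2\le j\le20,\ \langle b,\phi_j\rangle\ne0\}.$$

The reliability of every method is thus limited by the chance that the support of a single spline goes dark.

### 3.2 Standard Stationary Covariances

Krein's condition $\int_1^\infty\omega(\xi)\xi^{-2}d\xi<\infty$ is equivalent to $\int_1^\infty dy/\omega^{-1}(y)<\infty$, and so implies $\tau=0$. This covers every Matérn covariance, however smooth. In this case $\kappa=1/\sigma^2$ for all $T$, and the plug-in rule approaches the optimal exponent as $\rho\downarrow0$.

The Cauchy and squared exponential covariances have $\tau=\infty$. Taking $\varrho$ uniform in (1) gives

$$\mathcal C(T)\ge T/(2\pi\max S). \tag{5}$$

For $K(s,t)=\sigma^2\exp\{-(s-t)^2/(2w^2)\}$, the optimal exponent is therefore at least $T/(w\sqrt{2\pi})$ times that of the plug-in rule. Here the gain from using the Gaussian structure is unbounded as the scan lengthens.

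### 3.3 Intermediate Radii

Let $q(y)=1$ on $[0,1]$ and $q(y)=y\,q(\log y)$ for $y>1$. Thus $q(y)=y\log y\log\log y\cdots$, with only the factors exceeding one retained. The integral $\int_{\log x}^xdy/q(y)$ has derivative zero in $x\ge1$ and equals one at $x=1$. Also, $(\log q)'(y)$ is at most the number of factors divided by $y$, which tends to zero. Hence $q(y)/y=q(\log y)$ is slowly varying, and it tends to infinity.

Given $\tau_0\in(0,\infty)$, take $\omega^{-1}(y)=q(y)/(\pi\tau_0)$ for $y\ge1$, extended linearly to the origin, and let $S(\xi)=e^{-\omega(|\xi|)}$. Assumption 2 then holds with $\tau=\tau_0$, so $\kappa\le\mathcal C(2\tau_0)$.

By Proposition B.4, no nonzero element of $H$ vanishes on an interval, so $\kappa_0=\mathcal C(T)$. By (5), this exceeds $\kappa$ for large $T$. The formula of Theorem 2(a) can therefore fail in infinite rank.

## 4 Discussion

Under the conditions of Theorem 2, no refinement of $P^3LS$ and no amount of training data can give a failure exponent larger than $\kappa$. The limit is set by subjects whose intensity nearly vanishes on a blind set. Under Assumption 2, it does not depend on the mean intensity, and it depends on the coefficient function only through its support.

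The results have several limitations. They are asymptotic on a logarithmic scale and rely on the Gaussian lower tail. The predictors that attain the bounds use the true model parameters, and we have not determined how large a training sample preserves the exponent. We also leave open the exponent at a fixed tolerance when $\kappa<\kappa^*$, and the case of shrinking tolerances outside the three families of Theorem 3.

---

# Supplementary Materials

Appendix A states the standard facts that we use, and Appendix B proves the theorems. Positive constants $c,C$ may depend on the model and on fixed tuning parameters, but not on $m$ or $L$.

## A Standard Facts

**Gaussian shifts.** Let $g\in H$ and let $e:C(\mathcal I)\to[0,1]$ be measurable. The Cameron–Martin formula gives $\mathrm Ee(\Xi)=\mathrm E[e(\Xi+g)\exp(-U-\|g\|_H^2/2)]$, where $U\sim N(0,\|g\|_H^2)$. Since $\mathrm P(U>2\|g\|_H)<1/12$,

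$$\mathrm Ee(\Xi+g)\ge\tfrac13\quad\Longrightarrow\quad \mathrm Ee(\Xi)\ge\tfrac14\exp(-\|g\|_H^2/2-2\|g\|_H). \tag{6}$$

**Gaussian concentration.** If $F\subset C(\mathcal I)$ is closed and $\mathrm P(\Xi\in F)\ge1/2$, then $\mathrm P(\Xi\notin F+rH_1)\le e^{-r^2/2}$ (Borell, 1975). By Assumption 1 and Kolmogorov's criterion, there is $\alpha\in(0,1]$ such that $\mu$ and the paths of $\Xi$ are $\alpha$-Hölder and $H_1$ is bounded in $C^\alpha$. In the setting of Theorem 3 we can take $\alpha=1$, meaning Lipschitz. Let $F$ be a large Hölder ball. Then, with probability at least $1-e^{-\gamma L^2/2}$,

$$X=Lf+x\quad\text{for some } f\in\sqrt\gamma H_1\text{ and }\|x\|_{C^\alpha}\le C. \tag{7}$$

**Poisson variables.** The laws of Poisson processes with intensities $\lambda_0,\lambda_1$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\}$. For independent Poisson variables $N_i$ with means $\Lambda_i$, Bernstein's inequality gives

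$$\mathrm P\Big\{\Big|\sum a_i(N_i-\Lambda_i)\Big|>x\Big\}\le2\exp\Big\{-\frac{x^2}{2\sum a_i^2\Lambda_i+2x\max|a_i|}\Big\}. \tag{8}$$

Write $\Lambda_B=m\int_Be^X$. Suppose there are at most $m$ bins and $Q\ge m^\eta$. By (8), outside an event whose probability given $X$ is at most $2m\exp(-m^{\eta/2}/4)$,

$$|N_B-\Lambda_B|\le m^{\eta/4}\max(\Lambda_B,Q)^{1/2}\quad\text{for all }B. \tag{9}$$

**Fourier transforms.** Write $\hat g(\zeta)=\int g(t)e^{i\zeta t}dt$. If $g\in L^2(\mathbb R)$ vanishes on $(-\infty,0)$, then for $y=\mathrm{Im}\,\zeta>0$,

$$\log|\hat g(\zeta)|\le\frac y\pi\int\frac{\log|\hat g(\xi)|}{|\xi-\zeta|^2}\,d\xi. \tag{10}$$

Equality holds if $\hat g$ is outer, in particular if it is a quotient of analytic functions with positive real part. Apply this to $(1-e^{2i\zeta})/(-2i\zeta)$ at $\zeta=iy$, divide by $y$, and let $y\downarrow0$. With $\mathrm{sinc}\,x=(\sin x)/x$, we obtain

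$$\int_0^\infty-\log|\mathrm{sinc}(1/s)|\,ds=\int_0^\infty\frac{-\log|\mathrm{sinc}\,x|}{x^2}\,dx=\frac\pi2. \tag{11}$$

Under Assumption 2, $H$ consists of the restrictions to $\mathcal I$ of real functions with $\|h\|_S^2=(2\pi)^{-2}\int|\hat h|^2/S<\infty$. The norm $\|h\|_H$ is the smallest value of $\|\cdot\|_S$ among extensions of $h$.

## B Asymptotic Analysis

The argument has six parts:

I. a lower bound for arbitrary predictors;
II. the accuracy of $\hat X$ on lit bins;
III. the choice of the measures $\nu_j$;
IV. extrapolation over distances less than $\tau$;
V. hiding in windows of radius greater than $\tau$;
VI. the proofs of the theorems.

### I. A lower bound for arbitrary predictors

**Proposition B.1.** *Let $f\in H$. Suppose that along a sequence $m\to\infty$ we have $h_m\in H$ and $\delta_m>0$ with*

$$\langle b,h_m\rangle=3\delta_m,\qquad\int_{\mathcal I}m^{1-f}(e^{h_m/2}-1)^2\to0. \tag{12}$$

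*Then, along that sequence, $\limsup\Gamma_m(\delta_m)\le(\|f\|_H+\limsup\|h_m\|_H/L)^2$.*

*Proof.* Put $g_0=-Lf$ and $g_1=g_0+h_m$. For continuous $x$, let $d_m(x)$ be the total variation distance between the Poisson laws with intensities $me^{\mu+x+g_0}$ and $me^{\mu+x+g_1}$. Their affinity tends to one by (12). Hence $d_m(x)\to0$, and $\mathrm Ed_m(\Xi)\to0$.

For any predictor, let $e(x)$ be the probability of an error exceeding $\delta_m$ given $\Xi=x$. The values of $Z$ at $x+g_0$ and $x+g_1$ differ by $3\delta_m$, so

$$e(x+g_0)+e(x+g_1)\ge1-d_m(x).$$

For $m$ beyond a threshold that does not depend on the predictor, it follows that $\mathrm Ee(\Xi+g_i)\ge1/3$ for some $i$. Now apply (6). ∎

### II. The accuracy of $\hat X$ on lit bins

Put $u_B=N_B/\Lambda_B-1$.

**Proposition B.2.** *For large $m$, the following hold with probability at least $1-2e^{-\gamma L^2/2}$. The index $\hat\jmath$ exists, and every lit bin $B$ satisfies*

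$$\Lambda_B\ge Q/2,\qquad u_B^2\le4m^{\eta/2}/Q,\qquad \sup_B|\hat X-X-u_B|\le u_B^2+CLQ^{-\alpha}.$$

*Proof.* Work on the intersection of the events (7) and (9). The oscillation of $X$ on a bin is then at most $CLQ^{-\alpha}=o(1)$.

Choose $j$ with $\|f-f_j\|_\infty\le\eta$. On $A_j$ we have $f\ge-1+2\beta+3\eta$. Every bin meeting $A_j$ therefore has $\Lambda_B\ge cm^{2\beta+3\eta}/Q=cm^\eta Q$, and is lit by (9). So $\hat\jmath$ exists.

If $\Lambda_B<Q/2$, then (9) gives $N_B<Q$. Lit bins thus have $\Lambda_B\ge Q/2$, and (9) gives the bound on $u_B^2$. Finally, $\hat X=\log(1+u_B)+\log(|B|^{-1}\int_Be^X)$ on $B$, and $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. ∎

### III. The choice of the measures $\nu_j$

When $\hat\jmath$ exists, the error of (3) is

$$\hat Z-Z=\int(\hat X-X)\,d\nu_{\hat\jmath}-G_{\hat\jmath},\qquad G_j=\langle b,\Xi\rangle-\int\Xi\,d\nu_j. \tag{13}$$

Each $G_j$ is a centered Gaussian variable.

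**Proposition B.3.** *Let $E$ be $C(A_j)$ or $L^1(\mathcal I\setminus D_j)$. Suppose $\langle b,h\rangle\le V$ for all $h\in H_1$ with $\|h\|_E\le\varepsilon$. Then there is $\nu_j\in E^*$ with $\|\nu_j\|_{E^*}\le V/\varepsilon$ and $\mathrm{Var}(G_j)\le V^2$.*

In the first case the dual norm is total variation. In the second, $\nu_j$ has a bounded density and the dual norm is its essential supremum.

*Proof.* Give $H\times E$ the norm $\max(\|h\|_H,\|u\|_E/\varepsilon)$. The functional $(h,h)\mapsto\langle b,h\rangle$ on the diagonal has norm at most $V$. By the Hahn–Banach theorem, there are $g\in H$ and $\nu_j\in E^*$ with

$$\langle b,h\rangle=\langle g,h\rangle_H+\int h\,d\nu_j\quad(h\in H),\qquad\|g\|_H+\varepsilon\|\nu_j\|_{E^*}\le V.$$

The variance of $G_j$ is the squared norm of $h\mapsto\langle b,h\rangle-\int h\,d\nu_j$ on $H$, which is $\|g\|_H^2$. ∎

### IV. Extrapolation over distances less than $\tau$

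Call an increasing bijection $\omega$ of $[0,\infty)$ *critical* if it is regularly varying with index one, $\omega(\xi)=o(\xi)$, and the limit (4) exists. We extend $\omega$ evenly to $\mathbb R$.

For critical $\omega$ and fixed $M>1$, we have $\int_y^{My}du/\omega^{-1}(u)\le My/\omega^{-1}(y)\to0$. Constant factors in the endpoints of (4) therefore do not matter. It follows that $\tau(\theta\omega)=\theta\tau(\omega)$ for $\theta>0$. It also follows that, whenever $\omega(R_1)\asymp\log L$ and $\omega(R_2)\asymp L$,

$$\int_{R_1}^{R_2}\frac{d\omega(\xi)}\xi\to\pi\tau(\omega),\qquad\int_{R_1}^{R_2}\frac{\omega(\xi)}{\xi^2}\,d\xi\to\pi\tau(\omega). \tag{14}$$

The second limit comes from the first by integration by parts.

**Proposition B.4.** *Let $\omega$ be critical and $S\le Ce^{-\omega}$. Fix $d>0$ and $0<r<\tau(\omega)$. If $\|h\|_S\le1$ and $|h|\le e^{-L}$ on $[-d,0]$, then $\sup_{[0,r]}|h|=O(L^{-2})$ as $L\to\infty$, uniformly in $h$.*

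*Proof.* Choose $\theta,\eta\in(0,1)$ with $\theta^4\tau(\omega)>r+\eta$. We have $\int|\hat h|^2e^\omega\le C$. Put $g=h\,1_{[0,\infty)}$.

*Step 1: truncation preserves most of the spectral decay.* For large $\Omega$, let $N=\lfloor(1-\theta)d\Omega/8\rfloor$. Consider the probability density proportional to $\mathrm{sinc}^{2N}\{4(t+d/2)/d\}$, and let $\chi$ be its distribution function. The spectrum of $\chi$ lies in $[-(1-\theta)\Omega,(1-\theta)\Omega]$. The density has mass at most $C(2\sin1)^{-2N}$ outside $[-d,0]$. Hence $|\chi-1_{[0,\infty)}|\le Ce^{-c\Omega}$ outside that interval.

Let $h_\Omega$ be the part of $h$ with frequencies in $[-\theta\Omega,\theta\Omega]$. Then $\chi h_\Omega$ has spectrum in $[-\Omega,\Omega]$, and

$$\|g-\chi h_\Omega\|_2\le\|(1_{[0,\infty)}-\chi)h\|_2+\|h-h_\Omega\|_2\le C\{e^{-L}+e^{-c\Omega}+e^{-\omega(\theta\Omega)/2}\}.$$

Now $\omega(\Omega)=o(\Omega)$, and $\omega(\theta\Omega)\ge\theta^2\omega(\Omega)$ for large $\Omega$. Enlarging $C$ to cover bounded $\Omega$, we get

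$$\int_{|\xi|>\Omega}|\hat g|^2\le Ce^{-\theta^2\omega(\Omega)}\qquad\text{for }0\le\Omega\le R_2:=\omega^{-1}(L).$$

Summing over the sets $\{j\le\omega<j+1\}$ yields

$$\int_{|\xi|\le R_2}|\hat g|^2e^{\theta^3\omega}\le C. \tag{15}$$

*Step 2: spectral decay forces a delay.* Put $R=\omega^{-1}(8\log L)$ and $M_0=3+\sqrt{2r+2}$. Choose $M$ with $(1+M_0/M)^{-2}\ge\theta$. Let $R_1=MR$ and $W=\theta^3\omega\,1\{R_1\le|\xi|\le R_2\}$. By (15), $\int|\hat g|^2e^W\le C$. Inequality (10) and Jensen's inequality give

$$\log|\hat g(\zeta)|^2\le\log(C/y)-\frac y\pi\int\frac{W(\xi)}{|\xi-\zeta|^2}\,d\xi .$$

If $|\zeta|\le M_0R$, then $|\xi-\zeta|^{-2}\ge\theta\xi^{-2}$ on the support of $W$. By (14), for large $L$,

$$|\hat g(\zeta)|\le Ce^{-(r+\eta)y}\qquad\text{if }y\ge1,\ |\zeta|\le M_0R. \tag{16}$$

Also $|\hat g(\zeta)|\le C$ whenever $y\ge1$.

*Step 3: pointwise bounds.* Let

$$k(t)=\frac{\sin(2Rt)}{\pi t}e^{-Rt^2/2},\qquad\hat k(\zeta)=\frac1{\sqrt{2\pi R}}\int_{-2R}^{2R}e^{-(\zeta-u)^2/(2R)}du .$$

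Then $|\hat k(x+iy)|\le e^{y^2/(2R)}\hat k(x)$. On the real line, $0\le\hat k\le1$ and $\int\hat k=4R$. Gaussian tail bounds give $1-\hat k\le2e^{-R/2}$ on $[-R,R]$, and

$$\int_{|x|>(M_0-1)R}\hat k\le8Re^{-(r+1)R}.$$

Invert the Fourier transform along the line $y=\eta R$ and use (16). For $0\le t\le r$,

$$|(g*k)(t)|\le CR\,e^{r\eta R+\eta^2R/2}\{e^{-(r+\eta)\eta R}+e^{-(r+1)R}\}\le CRe^{-\eta^2R/2}.$$

The function $h-g$ vanishes on $[0,\infty)$, is at most $e^{-L}$ in modulus on $[-d,0]$, and is bounded in $L^2$. So for $t\ge0$,

$$|\{(h-g)*k\}(t)|\le C(Re^{-L}+e^{-Rd^2/2}).$$

Finally, the Cauchy–Schwarz inequality and $\int e^{-\omega/2}<\infty$ give

$$\|h-h*k\|_\infty\le C\Big\{\int e^{-\omega}(1-\hat k)^2\Big\}^{1/2}\le C\{e^{-R/2}+e^{-\omega(R)/4}\}.$$

We have $e^{-\omega(R)/4}=L^{-2}$, $R/\log L\to\infty$ and $R=O\{(\log L)^2\}$. All three bounds are therefore $O(L^{-2})$, and their sum bounds $|h(t)|$. ∎

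### V. Hiding in windows of radius greater than $\tau$

**Proposition B.5.** *Let $\omega$ be critical and $S\ge ce^{-\omega}$. If $\tau(\omega)<r<\infty$ and $t_0\in\mathrm{supp}\,b$, then $D=[t_0-r,t_0+r]\cap\mathcal I$ is strongly blind.*

*Proof.* Choose $\lambda>1/\pi$ and $\eta>0$ with $\lambda\pi\tau(\omega)+\eta<r$. By (11), there are $M\ge2$ and a step function $\varphi$ supported in $[1/M,M]$ such that

$$0\le\varphi(s)\le-\log|\mathrm{sinc}(1/s)|,\qquad\lambda\int\varphi>1/2 .$$

Put $\xi_j=\omega^{-1}(j/\lambda)$ for $j\ge1$. For fixed $0<s<s'$, regular variation shows that $(s\xi,s'\xi]$ contains $\lambda\omega(\xi)\{s'-s+o(1)\}$ of these points. Hence

$$\sum_j\varphi(\xi_j/\xi)\ge\omega(\xi)/2\qquad\text{for large }\xi. \tag{17}$$

Let $R_1=\omega^{-1}(\log L)$, $R_2=\omega^{-1}(20L)$ and $\mathcal J=\{j:R_1/M\le\xi_j\le MR_2\}$. Let $\varrho_L$ be the law of $\sum_{j\in\mathcal J}U_j/\xi_j$, where the $U_j$ are independent and uniform on $[-1,1]$. By (14), $\sum_{\mathcal J}1/\xi_j\to\lambda\pi\tau(\omega)$. Since the largest term tends to zero, $\sum_{\mathcal J}\xi_j^{-2}\to0$. Thus $\varrho_L$ is eventually supported in $[-(r-\eta),r-\eta]$, and it converges weakly to the point mass at zero.

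Its Fourier transform is $\prod_{\mathcal J}\mathrm{sinc}(\xi/\xi_j)$. For large $L$,

$$|\hat\varrho_L(\xi)|\le e^{-\omega(\xi)/2}\quad(R_1\le|\xi|\le R_2),\qquad|\hat\varrho_L(\xi)|\le e^{-L}\quad(|\xi|\ge R_2). \tag{18}$$

The first bound follows from (17). For the second, $(10\lambda+o(1))L\ge3L$ indices in $\mathcal J$ have $\xi_j\le R_2/2$, and each contributes a factor of modulus at most $1/2$.

Because $t_0\in\mathrm{supp}\,b$, there is $\psi\in C_c^\infty(t_0-\eta,t_0+\eta)$ with $\langle b,\psi\rangle=1$. The function $u=\psi*\varrho_L$ vanishes outside $[t_0-r,t_0+r]$ and converges uniformly to $\psi$. Let $h$ be the part of $u$ with frequencies in $[-R_2,R_2]$. By (18),

$$\|h-u\|_\infty\le Ce^{-L},\qquad\|h\|_S^2\le Ce^{\omega(R_1)}\int|\hat\psi|^2\le CL .$$

In particular, $\langle b,h\rangle\to1$. Dividing $h$ by a constant multiple of $\sqrt L$ gives $v(D,e^{-L})\ge cL^{-1/2}$ for all large $L$. ∎

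### VI. Proofs of the theorems

*Proof of Theorem 1.* We first bound the error probability from above. Use (3) with $\beta=0$ and $\gamma<\kappa$, and put $\varepsilon=m^{-\alpha\eta/5}$. On the event of Proposition B.2, $|\hat X-X|\le\varepsilon$ on all lit bins for large $m$. Since no $D_j$ is blind,

$$V:=\max_jv(D_j,\varepsilon)=o(1/L).$$

Choose $\nu_j$ by Proposition B.3 with $E=C(A_j)$. By (13), $|\hat Z-Z|\le V+\max_j|G_j|$ on that event. For large $m$, therefore,

$$p_m(\delta)\le2e^{-\gamma L^2/2}+2Je^{-\delta^2/(8V^2)}\le3e^{-\gamma L^2/2}.$$

Letting $\gamma\uparrow\kappa$ gives $\liminf\Gamma_m(\delta)\ge\kappa$.

For the converse, let $D$ be blind with finite capacity. Fix $\eta>0$, and put $f=(1+\eta)f_D$, $A=2+\|f\|_\infty$ and

$$\theta_m=\frac{3\delta}{L\,v(D,m^{-A})}.$$

Rescaling the maximizer in the definition of $v$ gives $h_m$ with $\langle b,h_m\rangle=3\delta$, $\|h_m\|_H\le\theta_mL$, and $|h_m|\le\theta_mLm^{-A}$ off $D$.

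Suppose $\theta_m\le\eta/(2\sigma)$ along a sequence. On $D$, the integrand in (12) is at most $m^{-\eta}e^{|h_m|}\le m^{-\eta/2}$. Off $D$, it is at most $CL^2m^{-A-1}$. Proposition B.1 then gives, along that sequence,

$$\limsup\Gamma_m(\delta)\le\big\{(1+\eta)\,\mathrm{cap}(D)^{1/2}+\eta/(2\sigma)\big\}^2. \tag{19}$$

If $D$ is strongly blind, then $\theta_m\to0$ for every $\delta$, so (19) holds as $m\to\infty$ without restriction. If $D$ is only blind, then $L\,v(D,m^{-A})$ is bounded away from zero along some sequence, and (19) holds along it for all sufficiently small $\delta$. Letting $\eta\downarrow0$ and taking the infimum over $D$ proves the two remaining assertions. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to evaluate $\kappa$ and $\kappa^*$.

(a) Suppose $\mathrm{cap}(D)<\kappa_0$. Then $\langle b,h\rangle=0$ for every $h\in H$ that vanishes off $D$. The functional $\langle b,\cdot\rangle$ thus factors through restriction to $\mathcal I\setminus D$. As $H$ is finite-dimensional,

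$$|\langle b,h\rangle|\le C\|h\|_{L^1(\mathcal I\setminus D)}\qquad(h\in H). \tag{20}$$

So $D$ is not blind. Hence $\kappa\ge\kappa_0$, and (2) gives equality.

(b) The minimum in (1) is positive because $S>0$. Rescaling the measure $\varrho$ and using the uniform continuity of $K$ shows that $\mathcal C$ is continuous. So $r\mapsto\mathcal C\{\ell(r)\}$ is continuous and nondecreasing on $[0,\infty]$. Its values at the endpoints are the outer bounds in (2). It therefore suffices to prove

$$\kappa\ge\mathcal C\{\ell(r)\}\quad(0<r<\tau),\qquad\kappa^*\le\mathcal C\{\ell(r)\}\quad(\tau<r<\infty). \tag{21}$$

In the first range there is a critical $\omega_1$ with $S\le Ce^{-\omega_1}$ and $\tau(\omega_1)>r$. In the second there is a critical $\omega_2$ with $S\ge ce^{-\omega_2}$ and $\tau(\omega_2)<r$. To see this, note that Assumption 2 leaves three cases.

- If $\omega$ is critical, take multiples of $\omega$ by constants just below and just above one.
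- If $\lim\omega(\xi)/\xi>0$, then $\tau=\infty$. Take $\omega_1^{-1}(y)=y\log(e+y)$, for which $\tau(\omega_1)=\infty$.
- If $\omega$ has index less than one, then $\tau=0$. Take $\omega_2^{-1}(y)=y\log^2(e+y)$, for which $\tau(\omega_2)=0$.

The second inequality in (21) now follows from Proposition B.5.

For the first, suppose that a closed set $D$ contains none of the sets $(t-r,t+r)\cap\mathcal I$ with $t\in\mathrm{supp}\,b$. Each such $t$ is then at distance less than $r$ from a nondegenerate closed interval in $\mathcal I\setminus D$. By compactness, finitely many intervals suffice. Apply Proposition B.4, translated and reflected, at their endpoints. This gives $v(D,e^{-L})=O(L^{-2})$, so $D$ is not blind. Every blind set therefore contains an interval of length at least $\ell(r)$, which proves the first inequality. ∎

*Proof of Theorem 3.* In all three cases $\kappa=\kappa_0$. In case (i) this is Theorem 2(a). In case (ii), $H$ contains smooth functions of arbitrarily small support with $\langle b,h\rangle\ne0$, so $\kappa_0=1/\sigma^2=\kappa$. In case (iii), $\kappa=\mathrm{cap}(\mathcal I)$ and (2) applies.

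For the lower bound on the error probability, take $h\in H$ with $\langle b,h\rangle=3$ whose support $D$ has finite capacity. Put $h_m=m^{-\beta}h$ and $f=(1-2\beta+\eta)f_D$. The integral in (12) is $O(m^{-\eta})$. Apply Proposition B.1, let $\eta\downarrow0$, and take the infimum over $h$. This gives $\limsup\Gamma_m(m^{-\beta})\le(1-2\beta)^2\kappa$.

For the upper bound, we first show that if $\mathrm{cap}(D)<\kappa$ and $0<\theta<1$, then

$$|\langle b,h\rangle|\le C\varepsilon^\theta\qquad\text{whenever }h\in H_1,\ \|h\|_{L^1(\mathcal I\setminus D)}\le\varepsilon\le1. \tag{22}$$

In case (i) this follows from (20). In case (ii), $D$ is empty and $b$ is bounded.

In case (iii), $\mathcal I\setminus D$ contains a nondegenerate closed interval $I_0$. The elements of $H_1$ extend to entire functions that are uniformly bounded on each disc. A primitive of $h$ that vanishes at a point of $I_0$ is bounded by $\varepsilon$ on $I_0$. The harmonic measure of $I_0$ in $\{|z|<R\}\setminus I_0$ tends to one, uniformly on bounded sets, as $R\to\infty$. By the two-constants theorem, the primitive is bounded by $C\varepsilon^\theta$ within distance one of $\mathcal I$. Cauchy's estimate now gives (22).

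Use (3) with $\gamma<(1-2\beta)^2\kappa$. Apply (22) and Proposition B.3 with $E=L^1(\mathcal I\setminus D_j)$, $\varepsilon=1/m$ and $\theta=1-\eta/4$. The resulting $\nu_j$ has density bounded by $Cm^{\eta/4}$, and $G_j$ has standard deviation at most $Cm^{-3/4}$. On the event of Proposition B.2, with $\alpha=1$, (13) becomes

$$\hat Z-Z=T_{\hat\jmath}-G_{\hat\jmath}+O(m^{-\beta-\eta/4}),\qquad T_j=\sum_{B:\Lambda_B\ge Q/2}\nu_j(B)\,u_B .$$

Given $X$, each $T_j$ is a weighted sum of centered Poisson variables. Its variance is at most $Cm^{\eta/2}Q^{-2}$, and its weights are at most $Cm^{\eta/4}Q^{-2}$ in modulus. By (8) and the Gaussian tail bound,

$$\mathrm P(|T_j|>m^{-\beta}/3)\le2\exp(-cm^{3\eta/2}),\qquad\mathrm P(|G_j|>m^{-\beta}/3)\le2\exp(-cm^{1/2}).$$

A union bound over $j$ gives $p_m(m^{-\beta})\le3e^{-\gamma L^2/2}$ for large $m$. Let $\gamma\uparrow(1-2\beta)^2\kappa$. ∎

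*Proof of Theorem 4.* Let $\gamma<(1-\rho)^2/\sigma^2$ and $0<\eta<1-\rho-\sigma\sqrt\gamma$. On the event (7), every bin has $\Lambda_B\ge m^\eta$ for large $m$. If (9) also holds with $Q=m^\eta$, then $\|\tilde X-X\|_\infty$ is bounded by a nonrandom quantity tending to zero. The error probability is therefore at most $2e^{-\gamma L^2/2}$ for large $m$.

Conversely, choose $t_0$ with $b(t_0)\ne0$, and put $f=-(1-\rho+\eta)K(\cdot,t_0)/\sigma^2$. Since $K(t,t_0)<\sigma^2$ for $t\ne t_0$, the function $b$ has a constant nonzero sign on the nonempty, relatively open set $\{f<\rho-1\}$ when $\eta>0$ is small.

Shift $\Xi$ by $Lf$. For any $\eta'>0$, apply (9) with $\eta'$ in place of $\eta$ and $Q=m^{\eta'}$. With probability tending to one, $|\log(N_B+1)-\log^+\Lambda_B|\le\eta'L+2$ for all bins. Hence $\tilde X/L\to\max(f,\rho-1)$ uniformly in probability, and

$$\frac{\tilde Z-Z}{L}\to\int_{\mathcal I}b\,(\rho-1-f)_+\ne0 .$$

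Under the shift, the error probability thus tends to one. By (6), the upper limit of the exponent is at most $\|f\|_H^2=(1-\rho+\eta)^2/\sigma^2$. Let $\eta\downarrow0$. ∎
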